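# How Many Synapses Reveal the Geometry of Plasticity? Sharp Limits in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pogodin et al. (2024) proposed to identify the mirror descent geometry of synaptic plasticity from weights measured before and after learning. We find the limits of this proposal for linear regression with $D$ signed log-normal initial weights, $N=o(D)$ Gaussian inputs, noisy labels, and $p$-norm or entropy potentials.

Suppose that the teacher is independent of the initial weights, and that these weights are read with any fixed noise or known only in distribution. Then the best test between two geometries, given $m$ synapses, has limiting error $\Phi(-c\Delta/2)$, where $c=\lim\sqrt m\,N/D$ and $\Delta>0$ is explicit. Thus order $(D/N)^2$ synapses are necessary and sufficient, and for $N=o(\sqrt D)$ the whole network is not enough. The $\sqrt D$ barrier also holds for bounded, sub-Gaussian, weakly correlated inputs when the final weights are read with noise.

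For teachers that may depend on the initial weights, and any $N\le D^{1-\delta}$, we construct tasks on which gradient descent produces the log-normal final weights predicted for exponentiated gradient. The match holds in total variation, jointly over all $D$ weights. Tracking $m\gg(D/N)^2$ individual synapses still recovers the geometry.

## 1 Introduction

A plasticity rule can turn the same error signal into an additive or a multiplicative weight change. Mirror descent describes this choice by a potential, which defines a geometry on the weights.

Pogodin et al. (2024) showed that the geometry leaves a statistical trace. For regression with $D$ weights and $N=o(D^{1/(5+\delta)})$ examples, they proved that the linearized weight change is asymptotically Gaussian in the dual space of the potential. They suggested comparing weight distributions before and after learning to find that space, and argued that log-normal weights speak against a Euclidean geometry.

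A simulation gives both values of every weight to machine precision. An experiment either follows synapses with some measurement error or compares different animals. How much of the trace survives?

Here we answer this question for linear regression with signed log-normal initial weights and the potentials used by Pogodin et al. We study the exact mirror descent solution, and our lower bounds apply to every statistical test. Unless stated otherwise, inputs are Gaussian, labels are noisy and $N=o(D)$.

- **A sharp lower bound (Theorem 1).** For a teacher independent of the initial weights, we compute the limiting error of the best test when initial weights are read with fixed noise or not at all. The required number of synapses has order $(D/N)^2$. This exceeds $D$ throughout the range of the theorem of Pogodin et al.
- **Other inputs (Theorem 2).** For $N=o(\sqrt D)$, an independent teacher and noisy final readings, learning is also undetectable with bounded, sub-Gaussian, weakly correlated inputs. Label noise is not needed.
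- **An example (Theorem 3).** If the teacher may depend on the initial weights, different geometries can produce indistinguishable log-normal final weights for any $N\le D^{1-\delta}$.
- **A matching estimator (Theorem 4).** Tracking $m\gg(D/N)^2$ synapses identifies the potential without knowledge of $N$ or of the task, within a class that includes the example.

### 1.1 Related work

Surace et al. (2018) emphasized that gradient-based theories of plasticity depend on a choice of metric. Pogodin et al. (2024), the closest work, turned this into an inference problem using the implicit bias of mirror descent (Gunasekar et al., 2018). Our results do not contradict their limit theorem. They bound what can be inferred from weight data, and we know of no earlier lower bound for this problem.

Weight distributions of high-dimensional estimators are often studied by Gaussian comparison (Thrampoulidis et al., 2015). Akhtiamov & Hassibi (2023) treat mirror descent on Gaussian mixtures, and Han & Xu (2023) treat ridgeless regression. Our scalar model (4) has the form familiar from this literature. Those results describe histograms or regular functions of the weights, whereas a bound on all tests requires the joint law in total variation.

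We obtain that law by changing variables in the optimality conditions, an idea used in estimator augmentation (Zhou, 2014) and in the Kac–Rice formula (Azaïs & Wschebor, 2009). The testing arguments use Le Cam's local asymptotic normality (van der Vaart & Wellner, 1996) and the $\chi^2$ method for mixtures (Ingster & Suslina, 2003).

Population snapshots are known not to determine dynamics (Weinreb et al., 2018; Nguyen & Malysheva, 2026). Our example uses the familiar trade-off between drift and diffusion, and realizes it in a learning problem accurately enough to match all weights jointly. Unlike the equivalences of Amid & Warmuth (2020), it does not reparametrize the weights. Our estimator follows the idea of Loewenstein et al. (2011), who compared changes of tracked spines across spine sizes.

## 2 Mirror descent framework

We index geometries by $p\ge1$ and write $k=p-1$. The map to the dual space acts entrywise by

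$$
f(w)=\operatorname{sign}(w)\,|w|^{k}/k\quad(p>1),\qquad f(w)=\operatorname{sign}(w)\log|w|\quad(p=1).
$$

Up to constants that do not affect the solution, these are the gradients of the $p$-norm and negative entropy potentials. Gradient descent is $p=2$. Exponentiated gradient is $p=1$, for which each weight is confined to its initial half-line. In every case $f$ is an increasing bijection from the domain of a weight to $\mathbb R$. Put $a(w)=1/f'(w)=|w|^{2-p}$.

Let $X\in\mathbb R^{N\times D}$ contain the inputs and let $y\in\mathbb R^N$ contain the labels. We keep weights of order one. The mirror descent solution is the Bregman projection of the initial weights $w^0$ onto the interpolators (Gunasekar et al., 2018), with optimality conditions

$$
Xw^\infty/\sqrt D=y,\qquad f(w^\infty)-f(w^0)=X^\top\lambda\quad\text{for some }\lambda\in\mathbb R^N. \tag{1}
$$

Two solutions $w,w'$ satisfy $(f(w)-f(w'))^\top(w-w')=0$, so they coincide. If there is no solution we set $w^\infty=w^0$. The proofs show that this has vanishing probability.

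### 2.1 Tasks and recordings

**Initial weights.** The weights $w_i^0=s_ie^{\ell_i^0}$ are i.i.d., with a uniform sign $s_i$ and an independent $\ell^0_i\sim\mathcal N(0,\beta^2)$, where $\beta>0$ is fixed.

**Tasks.** Except in Theorem 2, $X$ has i.i.d. standard Gaussian entries. The labels and teacher weights are

$$
y=Xw^*/\sqrt D+\sigma\eta,\qquad w_i^*=T(w_i^0)+v_i .
$$

Here $\eta\sim\mathcal N(0,I_N)$, and the $v_i$ are i.i.d. from a fixed centered law with all moments finite. The variables $X,w^0,v,\eta$ are independent.

A task is *independent* if $T=0$ and $\sigma>0$ is fixed. This includes random labels ($v=0$).

A task is *regular* if $\sigma$ stays in a compact subset of $(0,\infty)$ and $T$ is locally Lipschitz away from zero, with

$$
|T(w)|+|T'(w)|\le C(|w|^C+|w|^{-C}).
$$

In a regular task $T$ and $\sigma$ may depend on $D$, but $C$ may not.

**Recordings.** For $i=1,\dots,m$, with $m\le D$, the experimenter sees

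$$
O_i=(Y_i,w_i^\infty),\qquad Y_i=\ell_i^0+\tau Z_i,
$$

where the $Z_i$ are independent standard Gaussians and $\tau\in(0,\infty]$ is fixed. The training examples are not observed.

Finite $\tau$ describes tracked synapses. For $\tau=\infty$ we omit $Y_i$. This describes a comparison of histograms in which the initial distribution is known perfectly, for instance from untrained animals. Final weights are read exactly, which only strengthens the lower bounds.

Throughout, $D\to\infty$, $N\ge1$, $\Phi$ is the standard normal distribution function, and

$$
\alpha=N/D,\qquad h=h_p=\mathbb E\,a(w_i^0)=e^{(2-p)^2\beta^2/2},\qquad r^2=\sigma^2+\mathbb E(w_i^0-w_i^*)^2 .
$$

## 3 Information in weight distributions

Our first goal is to find the error of the best test between two geometries. For a record $(Y,w)$, set $\ell=\log|w|$ and $t=\ell/\beta^2+(\ell-Y)/\tau^2$. Terms containing $\tau$ are dropped when $\tau=\infty$. Define

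$$
A_p=e^{-2k\ell}\big[(t+k)(t+2k)-\beta^{-2}-\tau^{-2}\big],\qquad B_p=e^{(1-k)\ell}(1-k-t), \tag{2}
$$

$$
g_p=\frac{r^2}{2h_p^2}\,A_p+\frac1{h_p}\,B_p . \tag{3}
$$

Norms of these functions are $L^2$ norms under the law of $(Y_i,w^0_i)$, so they are elementary Gaussian integrals.

**Theorem 1.** *Fix an independent task, $\tau\in(0,\infty]$ and $p\ne p'$. Let $N=o(D)$, $m\le D$ and $\sqrt m\,N/D\to c\in[0,\infty]$. Let $P_p$ be the law of $(O_1,\dots,O_m)$ under geometry $p$. Then $\Delta=\|g_p-g_{p'}\|\in(0,\infty)$ and*

$$
\mathrm{TV}(P_p,P_{p'})\longrightarrow2\Phi(c\Delta/2)-1 .
$$

*Equivalently, the smallest average error of a test between $p$ and $p'$ tends to $\Phi(-c\Delta/2)$. The same holds for testing $p$ against no learning, with $\Delta=\|g_p\|$. In particular, if $N=o(\sqrt D)$, no test asymptotically beats chance even with $m=D$.*

*Proof sketch.* We compare the network with independent synapses, each solving

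$$
f(w)-f(w^0)=\rho\,G-\kappa\,(w-w^*),\qquad G\sim\mathcal N(0,1), \tag{4}
$$

where $\kappa\approx\alpha/h$ and $\rho^2\approx\alpha r^2/h^2$. An exact density formula shows that all $D$ records are close in total variation to this model, with one random scale $\rho$ shared by the synapses. In the model, learning multiplies the density of a record by approximately $1+\alpha g_p$. The problem then reduces to testing a Gaussian mean. Full proofs are in Appendices A and B. ∎

**Why the threshold is $\sqrt D$.** Each weight moves by order $\sqrt\alpha$, but in a random direction. The first-order effect on the distribution of a record therefore cancels, leaving an effect of order $\alpha$. This must exceed the sampling error $m^{-1/2}\ge D^{-1/2}$.

**The Gaussian term alone does not predict the histogram.** The drift in (4) is negligible for one synapse, since it has size $\alpha$. Its contribution $B_p/h$ to (3), however, has the same order as the Gaussian contribution. Consider the *pure Gaussian model*, in which $f(w_i^\infty)=f(w_i^0)+\rho G_i$ with independent $G_i$ and $\rho^2=\alpha r^2/h^2$. The proof of Theorem 1 shows that its distance from the true law tends to $2\Phi(c\|B_p\|/2h)-1$. So once the records suffice to identify the geometry, they also reject the pure Gaussian model for that geometry.

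**Applicability to other inputs.** The barrier does not rely on Gaussian inputs or label noise. The next result includes, for example, independent uniform inputs with a noiseless teacher, which satisfy the hypotheses of Pogodin et al.

**Theorem 2.** *Let the rows of $X$ be i.i.d. copies of a centered vector $x$ with unit-variance entries. Assume that, for a constant $K_0$, all $i$ and all $u\in\mathbb R^D$,*

$$
|x_i|\le K_0,\qquad \sum_j|\mathrm{Cov}(x_i^2,x_j^2)|\le K_0,\qquad \mathbb Ee^{u^\top x}\le e^{K_0|u|^2}.
$$

*Let $T=0$, and fix $\sigma\ge0$, $p\ge1$ and $\tau\in(0,\infty)$. Suppose the experimenter sees $w^0$, $w^*$, all final signs, and $\log|w_i^\infty|+\tau Z_i$ for every $i$. If $N=o(\sqrt D)$, these data are within $o(1)$ in total variation of the data obtained when $w^\infty=w^0$.*

The proof is in Appendix C.

## 4 Estimating synaptic geometry when the task is unknown

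The test in Theorem 1 knows $N$ and the distribution of the task. In fine-tuning, the teacher is related to the initial weights in a way the experimenter may not know. Histograms and tracked synapses then behave very differently.

### 4.1 Gradient descent can imitate multiplicative plasticity

Let $\nu_\epsilon$ be the law of $w^0_ie^{\sqrt\epsilon G}$, the signed log-normal law with log-variance $\beta^2+\epsilon$. This is the prediction of the pure Gaussian model for negative entropy.

**Theorem 3.** *Fix $\delta\in(0,1)$ and a finite set $\mathcal P\subset[1,\infty)$. There is $\theta>0$ with the following property. For every sequence $N\le D^{1-\delta}$ and every $p\in\mathcal P$, there is a regular task with $v=0$ on which geometry $p$ gives*

$$
\mathrm{TV}\big(\mathrm{Law}(w^\infty),\ \nu_{\theta N/D}^{\otimes D}\big)\longrightarrow0 .
$$

*Proof sketch.* We transport the target law by $w\mapsto f(w)+\kappa w$ and undo the Gaussian convolution to a high finite order. A teacher at mean-square distance $O(\theta^2)$ from $w^0$ moves the initial law onto the result. The label noise is then chosen to produce the required $\rho$. ∎

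Take $\mathcal P=\{1,2,3\}$ and $N=\lfloor D^{0.99}\rfloor$. The weights are log-normal before learning and detectably wider afterwards. Yet no function of the final weights can tell whether exponentiated gradient, gradient descent or the 3-norm produced them. The three networks share the initial distribution and the number of examples. Their tasks are constructed for this purpose and depend on $p$, $N$ and $D$.

### 4.2 Tracked synapses identify the geometry

Let $\ell_i=\log|w_i^\infty|$, $I_-=[-1,0)$ and $I_+=[0,1)$. Define

$$
M_\pm=\frac1m\sum_{i=1}^m\big[(\ell_i-Y_i)^2-\tau^2\big]\,e^{\ell_i^2/(2\beta^2)}\,\mathbf 1\{\ell_i\in I_\pm\},\qquad \hat p=1+\frac12\log\frac{M_-}{M_+},
$$

with an arbitrary value when the logarithm is undefined.

**Theorem 4.** *For any regular task, $p\ge1$ and $\tau\in(0,\infty)$, if $N=o(D)$, $m\le D$ and $m(N/D)^2\to\infty$, then $\hat p\to p$ in probability.*

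The estimator needs only $\beta$ and $\tau$. By Theorem 1, the condition on $m$ cannot be weakened, even for a known task.

## 5 Discussion

In the setting studied here, a stronger Gaussian limit theorem cannot by itself make the geometry measurable. With an independent teacher and fixed measurement noise, the records carry vanishing information for $N=o(\sqrt D)$. Above that threshold, tracked synapses identify the geometry at the optimal sample size. Histograms also do so for a known independent task, but can fail up to $N=D^{1-\delta}$ for an unknown regular task.

These are asymptotic results for linear regression with log-normal initial weights. We do not treat deep networks, $N$ proportional to $D$, or measurement noise that vanishes with $D$. The constant $\Delta$ can be large, so numerical sample sizes should not be read from the exponent alone.

# Appendices

## A The joint law of the records

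The reduction to independent synapses has four steps.

- Lemma 1 gives basic estimates for the scalar model (4).
- Lemma 2 writes the true law exactly as a reweighted mixture of scalar models.
- Lemma 3 bounds the reweighting factor from below by a function of one sum, which the records do not reveal.
- Proposition 4 deduces closeness in total variation. A lower bound on the factor suffices because both laws have mass one.

**Setup.** We assume $\alpha\to0$ and a regular task. Write $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$, and recall that $\mathrm{TV}(q^{\otimes m},q'^{\otimes m})\le\sqrt m\,H(q,q')$.

In the scalar model $Q_{\kappa,\rho}$, we draw $(w^0,v,Y)$ as for one synapse and an independent standard Gaussian $G$. We then solve

$$
F(w):=f(w)+\kappa w=f(w^0)+\kappa w^*+\rho G. \tag{5}
$$

The record is $(Y,w)$. Set

$$
\ell=\log|w|,\qquad u=w-w^*,\qquad \tilde a=\frac{a(w)}{1+\kappa a(w)},\qquad \pi=\kappa\tilde a\in[0,1].
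$$

Call a quantity *negligible* if it is $O(\alpha^j)$ for every $j$. Put $L=(\log(1/\alpha))^{2/3}$, so that $e^{CL}=\alpha^{-o(1)}$ for each fixed $C$. Since $v$ has all moments, there is $v_{\max}=\alpha^{-o(1)}$ for which $\mathbb P(|v|>v_{\max})$ is negligible. The *bulk* is the event $\{|\ell^0|\le L,\ |G|\le L,\ |v|\le v_{\max}\}$. Its complement has negligible probability.

**Lemma 1.** *Let $0\le\kappa=O(\alpha)$ and $\rho^2=O(\alpha)$.*

*(i) On the bulk, for large $D$, $w$ has the sign $s$ of $w^0$, and $\ell-\ell^0=s\rho Ge^{-k\ell^0}+O(\alpha^{1-o(1)})$.*

*(ii) If $\kappa\asymp\alpha$, then $w-w^0\to0$ and $\tilde a-a(w^0)\to0$ in $L^j$ for every finite $j$.*

*(iii) If $\kappa\asymp\alpha$, then $\mathbb E[Gu\mid Y,w]\to0$ in $L^2$.*

*Proof.* (i) For $w$ of sign $s$, equation (5) reads

$$
\int_{\ell^0}^{\ell}(e^{kx}+\kappa e^x)\,dx=s\big(\rho G+\kappa(w^*-w^0)\big).
$$

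On the bulk, the right side is $O(\alpha^{1/2-o(1)})$. Within distance one of $\ell^0$, the integrand, its reciprocal and its derivative are at most $\alpha^{-o(1)}$. Hence a solution of this sign exists and has the stated expansion.

(ii) On the bulk, both differences are $O(\alpha^{1/2-o(1)})$. Everywhere, $\tilde a\le1/\kappa$, and monotonicity of $f$ gives $|w-w^0|\le|w^*-w^0|+\rho|G|/\kappa$. By Cauchy–Schwarz, the complement of the bulk contributes negligibly to each moment.

(iii) Fix $(G,v,s)$. On compact sets of $\ell^0$, for large $D$ and almost everywhere,

$$
(e^{k\ell}+\kappa e^\ell)\,\frac{d\ell}{d\ell^0}=e^{k\ell^0}+\kappa e^{\ell^0}T'(w^0).
$$

So the map $\ell^0\mapsto\ell$ tends to the identity and its derivative tends to one, locally uniformly. The density of $(Y,\ell^0)$ is continuous. A change of variables and Scheffé's lemma therefore show that the law of $(G,v,Y,w)$ approaches that of $(G,v,Y,w^0)$ in total variation.

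Let $\zeta_K=G(w-T(w)-v)\mathbf 1\{|\ell|\le K\}$. Then $|\zeta_K|\le C_K|G|(1+|v|)$. For any $|\psi|\le1$, the expectation of $\zeta_K\psi(Y,w)$ vanishes when $w$ is replaced by $w^0$, since $G$ is then independent of the other variables. It therefore tends to zero uniformly in $\psi$. This says that $\mathbb E[\zeta_K\mid Y,w]\to0$ in $L^1$.

By (i), (ii) and regularity of $T$, we have $\lim_{K}\limsup_D\mathbb E|Gu-\zeta_K|=0$. This gives (iii) in $L^1$. Bounded fourth moments give it in $L^2$. ∎

**Choice of parameters.** Call $(\kappa,\bar\rho)$ *balanced* if $\kappa\asymp\alpha$, $\bar\rho^2\asymp\alpha$ and, under $Q_{\kappa,\bar\rho}$,

$$
\mathbb E\pi=\alpha\big(1+o(N^{-1/2})\big),\qquad \alpha\bar\rho^2=\kappa^2\bar r^2,\quad\text{where }\bar r^2:=\sigma^2+\mathbb Eu^2. \tag{6}
$$

Lemma 1(ii) then gives $\kappa\sim\alpha/h$, $\bar r\sim r$ and $\bar\rho^2\sim\alpha r^2/h^2$.

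Balanced pairs exist. For $(h',r')\in[h/2,2h]\times[r/2,2r]$, take $\kappa=\alpha/h'$ and $\rho=r'\sqrt\alpha/h'$, and map $(h',r')$ to $(\mathbb E\tilde a,\sqrt{\sigma^2+\mathbb Eu^2})$. This map is continuous by dominated convergence. By Lemma 1(ii), it sends the rectangle into itself for large $D$. A Brouwer fixed point satisfies (6).

Fix a balanced pair. For $\omega>0$, let $\mathbb E_\omega$ denote expectation over $D$ independent copies of $Q_{\kappa,\rho}$ with $\rho=\bar\rho\,\omega/\sqrt N$. Let $\chi_N$ be the density of the length of a standard Gaussian vector in $\mathbb R^N$. Regarding $G,u,w$ as vectors, define

$$
\gamma=G-\frac\kappa\rho u,\qquad R^2=\sigma^2+\frac{|u|^2}D,\qquad b=\frac{\kappa\sqrt D}\rho=\frac N{\bar r\omega},\qquad d=\omega-\frac N\omega .
$$

Let $\mathcal M$ be the expectation of $\det(X\operatorname{diag}(a(w))X^\top)$ when $X$ has first row $\gamma$ and its other rows are independent $\mathcal N(0,\mathsf C)$ vectors, with $\mathsf C=I-uu^\top/(DR^2)$.

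**Lemma 2.** *For every event $E$ determined by the $D$ records,*

$$
\mathbb P\big(E,\ \text{(1) has a solution with nonzero entries}\big)=\int_0^\infty\chi_N(\omega)\,\mathbb E_\omega[\mathbf 1_E\,\Lambda_1\Lambda_2\Lambda_3]\,d\omega,
$$

*where*

$$
\Lambda_1=\frac{(e\kappa/N)^N\mathcal M}{\prod_i(1+\kappa a(w_i))},\qquad 
\Lambda_2=\Big(\frac{\bar r}R\Big)^{N-1}e^{b^2(R^2-\bar r^2)/2},
$$

$$
\Lambda_3=\frac{\bar r}\sigma\exp\Big(\frac{d^2}2-\frac{(G^\top u/\sqrt D-bR^2)^2}{2\sigma^2}\Big).
$$

*Proof.* Condition on $w^0$, $w^*$ and $Y$. For full-rank $X$, put $w=f^{-1}(f(w^0)+X^\top\lambda)$. The map $\lambda\mapsto Xw/\sqrt D$ is injective. Where all entries of $w$ are nonzero, it is smooth, with Jacobian $D^{-N/2}\det(X\operatorname{diag}(a(w))X^\top)$. Changing variables from $y$ to $\lambda$ shows that the probability equals

$$
\int_{\mathbb R^N}\mathbb E_X\Big[\mathbf 1_E\,\frac{\det(X\operatorname{diag}(a(w))X^\top)}{(2\pi\sigma^2D)^{N/2}}\,e^{-|Xu|^2/(2\sigma^2D)}\Big]d\lambda .
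$$

Here and in other Gaussian normalizations, $2\pi$ is the usual constant.

By rotation invariance we may take $\lambda=\rho e_1$ and integrate against $|S^{N-1}|\rho^{N-1}d\rho$. Then $w$ depends only on the first row $\gamma$, through $f(w)-f(w^0)=\rho\gamma$.

For each other row $x$, the factor $(2\pi\sigma^2)^{-1/2}e^{-(x^\top u)^2/(2\sigma^2D)}$ turns the law $\mathcal N(0,I)$ into $(2\pi R^2)^{-1/2}\mathcal N(0,\mathsf C)$. We obtain

$$
\frac{|S^{N-1}|}{(2\pi D)^{N/2}}\int_0^\infty\rho^{N-1}\,\mathbb E_\gamma\Big[\mathbf 1_E\,\frac{\mathcal M}{\sigma R^{N-1}}\,e^{-(\gamma^\top u)^2/(2\sigma^2D)}\Big]d\rho .
$$

Next substitute $G=\gamma+\kappa u/\rho$. This is an increasing bijection in each coordinate, with $dG_i/d\gamma_i=1+\kappa a(w_i)$, and it turns the relation for $w$ into (5). Making $G$ standard Gaussian introduces the factor $e^{(|G|^2-|\gamma|^2)/2}/\prod_i(1+\kappa a(w_i))$. Completing the square gives

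$$
\frac{|G|^2-|\gamma|^2}2-\frac{(\gamma^\top u)^2}{2\sigma^2D}=\frac{b^2R^2}2-\frac{(G^\top u/\sqrt D-bR^2)^2}{2\sigma^2}.
$$

Finally, $\rho=\kappa\bar r\sqrt D\,\omega/N$ by (6), so

$$
|S^{N-1}|(2\pi D)^{-N/2}\rho^{N-1}d\rho=(\kappa\bar r/N)^Ne^{\omega^2/2}\chi_N(\omega)\,d\omega .
$$

Since $\omega^2+b^2\bar r^2=d^2+2N$, the factors multiply to $\Lambda_1\Lambda_2\Lambda_3$. ∎

A *window* is a set $\{\omega\ge1/K:\ |\omega-\sqrt N|\le K\}$ with $K$ fixed. Its $\chi_N$-probability tends to one as $K\to\infty$, uniformly in $N$. On a window,

$$
d=O(1),\qquad \rho^2\asymp\alpha,\qquad \log(\rho/\bar\rho)=O(N^{-1/2}).
$$

**Lemma 3.** *Put $S=D^{-1/2}\sum_i(G_iu_i-\mathbb E_\omega G_iu_i)$ and*

$$
\Lambda^\circ=\frac{\bar r}\sigma\exp\Big(\frac{d^2}2-\frac{(S+\bar rd)^2}{2\sigma^2}\Big).
$$

*Uniformly on each window, $\mathbb E_\omega(\Lambda^\circ-\Lambda_1\Lambda_2\Lambda_3)_+\to0$, and $\mathbb E_\omega[\Lambda^\circ\mid\text{records}]\to1$ in $L^1$.*

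*Proof.* It suffices to treat an arbitrary sequence of $\omega$ in the window. Passing to subsequences, we may assume that $N$ is constant or tends to infinity.

**Means.** For one synapse, let $V$ be either $\tilde a$ or $u^2$. It depends on $(\rho,G)$ only through $\rho G$, so $\rho\,\partial_\rho\mathbb EV=\mathbb E[V(G^2-1)]$. By Lemma 1(ii), $V$ is within $o(1)$ in $L^2$ of a variable independent of $G$. Hence this derivative is $o(1)$. Integrating from $\bar\rho$ to $\rho$ gives

$$
\mathbb E_\omega\pi_i=\alpha(1+o(N^{-1/2})),\qquad \mathbb E_\omega R^2=\bar r^2+o(N^{-1/2}).
$$

We also have $\gamma_i-G_i\to0$ in every $L^j$. Chebyshev's inequality and $N=o(D)$ now give

$$
\begin{gathered}
R^2=\bar r^2+o_P(N^{-1/2}),\qquad \sum_i\pi_i=N+o_P(\sqrt N),\qquad \sum_i\pi_i^2=o_P(N),\\
\sum_i\gamma_i^2\pi_i=N(1+o_P(1)),\qquad \max_iu_i^2+\sum_iu_i^2\pi_i=o_P(D).
\end{gathered} \tag{7}
$$

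**First factor.** For a set $I$ of $N$ columns of the matrix defining $\mathcal M$,

$$
\mathbb E\det(X_I)^2=(N-1)!\,\det(\mathsf C_I)\,\gamma_I^\top\mathsf C_I^{-1}\gamma_I\ \ge\ (N-1)!\Big(1-\frac{|u_I|^2}{DR^2}\Big)|\gamma_I|^2 .
$$

The identity follows by multiplying $X_I$ by $\mathsf C_I^{-1/2}$ and rotating its first row onto an axis. The inequality uses $\mathsf C_I^{-1}\succeq I$.

Let $\mathcal I$ be a random set containing each $i$ independently with probability $\pi_i$. Put $\varpi=e^{-N}N^N/N!\asymp N^{-1/2}$. The Cauchy–Binet formula gives

$$
\Lambda_1\ge\frac1{N\varpi}\sum_i\gamma_i^2\ \mathbb E_{\mathcal I}\Big[\mathbf 1\{i\in\mathcal I,\ |\mathcal I|=N\}\Big(1-\frac{|u_{\mathcal I}|^2}{DR^2}\Big)\Big]. \tag{8}
$$

We use two classical facts about a sum $\Sigma$ of independent Bernoulli variables with mean $\mu$ and variance $\varsigma^2$:

- $\sup_j|\varsigma\,\mathbb P(\Sigma=j)-\Phi'((j-\mu)/\varsigma)|\le C/\varsigma$ for a universal $C$ (see Pitman, 1997).
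- The total variation distance from $\Sigma$ to $\mathrm{Poisson}(\mu)$ is at most the sum of the squared success probabilities (Le Cam, 1960).

Apply the first if $N\to\infty$ and the second if $N$ is constant. By (7), uniformly in $i\ne j$,

$$
\mathbb P_{\mathcal I}(|\mathcal I\setminus\{i\}|=N-1)=\varpi(1+o_P(1)),\qquad \mathbb P_{\mathcal I}(|\mathcal I\setminus\{i,j\}|=N-2)=O_P(\varpi).
$$

The positive term of (8) is therefore $1+o_P(1)$. The subtracted term is at most

$$
O_P(1)\cdot\frac{\sum_i\gamma_i^2\pi_i}N\cdot\frac{\max_iu_i^2+\sum_ju_j^2\pi_j}{DR^2}=o_P(1).
$$

Thus $\Lambda_1\ge1-o_P(1)$.

**Second factor.** Write $R^2=\bar r^2(1+\varepsilon)$, where $\varepsilon=o_P(N^{-1/2})$. Since $N^2/\omega^2-N=O(\sqrt N)$,

$$
\log\Lambda_2=\frac\varepsilon2\Big(\frac{N^2}{\omega^2}-N+1\Big)+O_P(N\varepsilon^2)=o_P(1).
$$

**Third factor.** By (5), $w_i$ is Lipschitz in $G_i$, with derivative $\rho\tilde a_i$. Gaussian integration by parts gives

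$$
\sqrt D\,\mathbb E_\omega G_iu_i=\sqrt D\,(\rho/\kappa)\,\mathbb E_\omega\pi_i=\bar r\omega+o(1).
$$

Also $bR^2=\bar rN/\omega+o_P(1)$. Hence $\Lambda_3=\Lambda^\circ+o_P(1)$. The first claim follows because $\Lambda^\circ$ is bounded and $\Lambda_1\Lambda_2\Lambda_3\ge0$.

**Conditioning on the records.** By Lemma 1(iii),

$$
S=D^{-1/2}\sum_i\big(G_iu_i-\mathbb E_\omega[G_iu_i\mid Y_i,w_i]\big)+o(1)\quad\text{in }L^2 .
$$

Given the records, the normalized summands are independent and centered. Their variances sum to $\bar r^2-\sigma^2+o_P(1)$, and their third absolute moments sum to $O_P(D^{-1/2})$.

As a function of $S$, $\Lambda^\circ$ has three uniformly bounded derivatives. Lindeberg's replacement argument therefore lets us replace $S$ by $\mathcal N(0,\bar r^2-\sigma^2)$ at a cost of $o_P(1)$. For this Gaussian, the expectation of $\Lambda^\circ$ is exactly one. Boundedness gives convergence in $L^1$. ∎

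**Proposition 4.** *Take a regular task, $N=o(D)$, $\tau\in(0,\infty]$ and a balanced pair. Let $q_\omega$ be the law of one record under $Q_{\kappa,\bar\rho\omega/\sqrt N}$. Then*

$$
\mathrm{TV}\Big(\mathrm{Law}(O_1,\dots,O_D),\ \int\chi_N(\omega)\,q_\omega^{\otimes D}\,d\omega\Big)\longrightarrow0 .
$$

*Proof.* For each window, Lemmas 2 and 3 give

$$
\mathbb P(E)\ge\int_{\text{window}}\chi_N(\omega)\,q_\omega^{\otimes D}(E)\,d\omega-o(1),
$$

uniformly in $E$. Let $K\to\infty$ and use $\mathrm{TV}(P,Q)=\sup_E(Q(E)-P(E))$. Taking $E$ to be the whole space in Lemma 2 also shows that (1) is solvable with probability tending to one. ∎

## B Testing, imitation and estimation

### B.1 The optimal test

Let $q_0$ be the density of $(Y,w^0)$, and let $q$ be the density of a record under $Q_{\kappa,\rho}$.

**Lemma 5.** *For an independent task, $0\le\kappa=O(\alpha)$ and $\rho^2=O(\alpha)$,*

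$$
\Big\|\sqrt q-\sqrt{q_0}-\tfrac12\big(\tfrac12\rho^2A_p+\kappa B_p\big)\sqrt{q_0}\Big\|_2=o(\alpha).
$$

*Proof.* Removing negligible mass changes the square root of a density negligibly in $L^2$, and $A_p,B_p$ have all moments under $q_0$. By Lemma 1(i), we may thus restrict to $|Y|,|\ell|,|G|\le L$, $|v|\le v_{\max}$ and no sign change. We treat positive weights. Negative weights are handled by replacing $v$ with $-v$.

Let $\psi$ be the density of $f(w^0)$ given $Y$ and $w^0>0$. Let $n_Y$ be the Gaussian density of $\ell^0$ given $Y$, so that $n_Y'/n_Y=-t$. At $z=f(e^\ell)$,

$$
\psi(z)=e^{-k\ell}n_Y(\ell),\qquad \partial_z=e^{-k\ell}\partial_\ell .
$$

Consequently $|\psi^{(j)}/\psi|\le\alpha^{-o(1)}$ for $|\ell|\le L+1$ and $j\le3$. In particular, $\psi$ changes by a factor $1+o(1)$ over distances $\alpha^{1/2-o(1)}$.

By (5), the restricted density of $z=f(w)$ is

$$
(1+\kappa a(w))\ \mathbb E\big[\psi(z+\kappa(w-v)-\rho G);\ |G|\le L,\ |v|\le v_{\max}\big].
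$$

Expand to second order, using $dw/dz=a(w)$. The truncation changes moments negligibly, so this density equals

$$
\psi+\kappa\,\partial_z(w\psi)+\tfrac12\rho^2\psi''+O(\alpha^{3/2-o(1)})\,\psi .
$$

Direct differentiation gives $\partial_z(w\psi)/\psi=B_p$ and $\psi''/\psi=A_p$. Both are at most $\alpha^{-o(1)}$ in absolute value on the restricted set. Taking square roots proves the lemma. ∎

**Proof of Theorem 1.** For fixed $Y$, $g_p$ is a sum of polynomials times exponentials in $\ell$. Its only quadratic term multiplies $e^{-2k\ell}$. The functions $\ell^je^{b\ell}$ are linearly independent, so $g_p\ne0$ and $g_p\ne g_{p'}$. Their norms are finite because $(Y,\ell^0)$ is Gaussian.

By Proposition 4, we may replace $P_p$ with $\int\chi_N(\omega)q_\omega^{\otimes m}d\omega$.

*Case $c=0$.* On each window, Lemma 5 gives $H(q_\omega,q_0)=O(\alpha)$. Hence $\mathrm{TV}(q_\omega^{\otimes m},q_0^{\otimes m})=O(\sqrt m\,\alpha)\to0$.

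*Case $0<c<\infty$.* Since $m\le D$, we have $N\to\infty$. Thus $\rho/\bar\rho\to1$ uniformly on windows, and

$$
\sqrt{q_\omega}=\sqrt{q_0}\,(1+\alpha g_p/2)+o(\alpha)\quad\text{in }L^2.
$$

It follows that $H(q_\omega,q_{\sqrt N})=o(m^{-1/2})$, so we may replace the mixture with $q_{\sqrt N}^{\otimes m}$.

We use Le Cam's expansion (van der Vaart & Wellner, 1996, Lemma 3.10.11). If $\sqrt m(\sqrt{q_m}-\sqrt{q_0})\to\frac12g\sqrt{q_0}$ in $L^2$, then $g$ is centered under $q_0$ and, under $q_0^{\otimes m}$,

$$
\sum_{i\le m}\log\frac{q_m}{q_0}(O_i)=\frac1{\sqrt m}\sum_{i\le m}g(O_i)-\frac12\|g\|^2+o_P(1).
$$

Apply this with $g=cg_p$ and with $g=cg_{p'}$. By the central limit theorem, the two likelihood ratios converge jointly to those of two shifted standard Gaussian vectors whose means are at distance $c\Delta$. The limits have mean one, so the ratios are uniformly integrable and any singular mass vanishes. The total variation distance therefore tends to the distance between these Gaussians, which is $2\Phi(c\Delta/2)-1$.

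*Case $c=\infty$.* Keep only $\lfloor c'^2/\alpha^2\rfloor$ records, apply the previous case, and let $c'\to\infty$.

For no learning, replace $g_{p'}$ with zero. For the pure Gaussian model, use Lemma 5 with $\kappa=0$ and replace $g_{p'}$ with $r^2A_p/(2h^2)$. ∎

### B.2 The example

**Proof of Theorem 3.** Fix $p\in\mathcal P$, an integer $J>1/\delta$ and $\theta\in(0,1]$. Constants $C$ in the construction do not depend on $\theta$ or on large $D$.

Write $\nu=\nu_{\theta\alpha}$ and set $\bar\rho^2=\theta\alpha$. Define $\kappa$ by $\mathbb E_\nu[\kappa a/(1+\kappa a)]=\alpha$. Then $\kappa\sim\alpha/h$. By symmetry, it is enough to work with positive weights.

**Undoing the convolution.** Let $\Gamma$ be the distribution function of $z=F(e^\ell)$ when $\ell\sim\mathcal N(0,\beta^2+\theta\alpha)$. Put

$$
\Gamma_-=\sum_{j=0}^{J-1}\frac{(-\bar\rho^2/2)^j}{j!}\,\Gamma^{(2j)},\qquad \Xi(\ell)=\Gamma_-(F(e^\ell)).
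$$

We have $\partial_z=(e^{k\ell}+\kappa e^\ell)^{-1}\partial_\ell$. This coefficient, its reciprocal and each of its derivatives are $O(e^{C|\ell|})$, uniformly in $\kappa\le1$. Hence

$$
|\Gamma^{(j)}(z)|\le C_je^{C_j|\ell|}\,\Gamma'(z),\qquad j\ge1. \tag{9}
$$

Let $n$ be the density of $\ell^0$. For $|\ell|\le L+1$, it follows that

$$
|\Xi(\ell)-\Phi(\ell/\beta)|+|\Xi'(\ell)-n(\ell)|\le C\theta\alpha\,e^{C|\ell|}\,n(\ell).
$$

On this interval $\Xi'\ge n/2$, and $n$ changes by a factor $1+o(1)$ over distances $\alpha^{1-o(1)}$. So for each $|\ell^0|\le L$ there is a unique $\ell^1\in[-L-1,L+1]$ with $\Xi(\ell^1)=\Phi(\ell^0/\beta)$. Since $d\ell^1/d\ell^0=n(\ell^0)/\Xi'(\ell^1)$, it satisfies

$$
|\ell^1-\ell^0|+|d\ell^1/d\ell^0-1|\le C\theta\alpha\,e^{C|\ell^0|}. \tag{10}
$$

**The teacher.** For $|\ell^0|\le L$, define

$$
T(e^{\ell^0})=e^{\ell^0}+\frac{F(e^{\ell^1})-F(e^{\ell^0})}\kappa .
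$$

Extend $T$ continuously by keeping $T(w)-w$ constant on each remaining interval of $(0,\infty)$, and make $T$ odd. By (10), $T$ satisfies the regularity bound, and

$$
\mathbb E(T(w^0)-w^0)^2\le C\theta^2. \tag{11}
$$

**The scalar output.** For $|\ell^0|\le L$, equation (5) becomes $F(w)=F(e^{\ell^1})+\rho G$. On this event, $F(e^{\ell^1})$ has density $\Gamma_-'$ on an interval containing $[F(e^{-L+1}),F(e^{L-1})]$.

Let $\rho^2=O(\alpha)$. After removing negligible mass, the density of $F(w)$ at $z=F(e^\ell)$, for $|\ell|\le L-2$, is $\mathbb E[\Gamma_-'(z-\rho G);|G|\le L]$. By (9), $\Gamma'$ changes by a factor $1+o(1)$ over distances $\rho L$. Taylor expansion through degree $2J-1$ shows that this density equals

$$
\sum_{i,j<J}\frac{(\rho^2/2)^i(-\bar\rho^2/2)^j}{i!\,j!}\,\Gamma^{(2i+2j+1)}+O(\alpha^{J-o(1)})\,\Gamma'.
$$

Terms with $i+j\ge J$ can be absorbed into the remainder. The binomial theorem then gives

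$$
\sum_{j<J}\frac{((\rho^2-\bar\rho^2)/2)^j}{j!}\,\Gamma^{(2j+1)}+O(\alpha^{J-o(1)})\,\Gamma'.
$$

The term $j=0$ is the target density. Both laws put negligible mass outside $|\ell|\le L-2$. Using (9) and $|\sqrt{1+x}-1|\le|x|$, we conclude that

$$
H(\mathrm{Law}(w),\nu)\le C|\rho^2-\bar\rho^2|+\alpha^{J-o(1)}. \tag{12}
$$

The last term is $o(1/D)$, since $\alpha\le D^{-\delta}$ and $J\delta>1$.

**The label noise.** The scalar model does not involve $\sigma$. Under $Q_{\kappa,\bar\rho}$, set

$$
\sigma^2=\alpha\bar\rho^2/\kappa^2-\mathbb Eu^2 .
$$

The first term tends to $\theta h^2$. The second is at most $C\theta^2+o(1)$, by (11) and Lemma 1(ii). Choose one $\theta$ so small that $\sigma^2\in[\theta h^2/2,2\theta h^2]$ for large $D$, for every $p\in\mathcal P$.

The task is now regular, and the second condition in (6) holds by definition. Since $0\le\pi\le1$, (12) gives $\mathbb E\pi=\alpha+o(1/D)$. This implies the first condition in (6), so the pair is balanced.

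**All weights.** On a window, $|\rho^2-\bar\rho^2|=O(\alpha/\sqrt N)$. With $\tau=\infty$, (12) yields

$$
\mathrm{TV}(q_\omega^{\otimes D},\nu^{\otimes D})\le O(\alpha\sqrt{D/N})+o(1)=O(\sqrt\alpha)+o(1).
$$

Proposition 4 completes the proof. ∎

### B.3 The estimator

**Proof of Theorem 4.** By Proposition 4, it suffices to prove consistency under $q_\omega^{\otimes m}$, uniformly on windows. Put $\psi_\pm(\ell)=e^{\ell^2/(2\beta^2)}\mathbf 1\{\ell\in I_\pm\}$.

The noise $Z$ is independent of $(\ell,\ell^0)$, so $\mathbb EM_\pm=\mathbb E[(\ell-\ell^0)^2\psi_\pm(\ell)]$. The integrand is at most $C(1+|\ell^0|^2)$, so the complement of the bulk contributes negligibly. Lemma 1(i) then gives

$$
\mathbb EM_\pm=\rho^2\Big(\frac1{\beta\sqrt{2\pi}}\int_{I_\pm}e^{-2kx}dx+o(1)\Big).
$$

Each variance is $O(1/m)=o(\alpha^2)$, while $\rho^2\asymp\alpha$. The ratio of the two integrals is $e^{2k}$. Hence $M_-/M_+\to e^{2k}$ in probability. ∎

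## C Other input distributions

**Proof of Theorem 2.** We first approximate the exact solution by a sum of $N$ conditionally independent updates. We then show that measurement noise hides this sum.

**Gram matrices.** The sub-Gaussian bound implies that $\Sigma=\mathbb Exx^\top$ has norm at most $2K_0$. Let $b_i$ be i.i.d., square integrable and independent of $X$. The matrix $X\operatorname{diag}(b)X^\top/D$ has mean $(\mathbb Eb_1)I$.

Its off-diagonal entries have variance at most $C\|\Sigma\|_F^2/D^2=O(1/D)$. Its diagonal entries have variance $O(1/D)$ by the assumption on the squares. This is the calculation in Lemma 1 of Pogodin et al. (2024), and it gives

$$
\|X\operatorname{diag}(b)X^\top/D-(\mathbb Eb_1)I\|_F=O_P(N/\sqrt D)=o_P(1). \tag{13}
$$

**A first approximation.** Put

$$
e=y-Xw^0/\sqrt D,\qquad \mathsf A=X\operatorname{diag}(a(w^0))X^\top/(hD),\qquad \xi=X^\top e/(h\sqrt D).
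$$

Given $X$ and the magnitudes $|w_i^0|$, the vector $e$ has second-moment matrix $X\operatorname{diag}((w_i^0)^2+\mathbb Ev_1^2)X^\top/D+\sigma^2I$. Its norm is $O_P(1)$ by (13). The matrix $\mathsf A$ is fixed under this conditioning, so $|(\mathsf A-I)e|=o_P(1)$.

Now condition only on $X$, with $\|XX^\top/D\|\le2$. Each $\xi_i$ is a linear combination of the independent centered variables $v_j-w_j^0$ and $\eta_n$. Its squared coefficients sum to $O(\alpha)$, so $\mathbb E[|\xi_i|^j\mid X]\le C_j\alpha^{j/2}$ for every $j\ge2$.

A union bound gives $\max_i|\xi_i|\le D^{-1/5}$ and $\max_i|\ell_i^0|\le(\log D)^{2/3}$ with probability tending to one. For each fixed $C$, Cauchy–Schwarz also gives

$$
\sum_ie^{C|\ell_i^0|}\xi_i^4=O_P(D\alpha^2)=o_P(1). \tag{14}
$$

**The exact solution.** For $\mu\in\mathbb R^N$ with $|\mu|\le1$, define

$$
w(\mu)=f^{-1}\Big(f(w^0)+\xi+\frac{X^\top\mu}{h\sqrt D}\Big),\qquad \mathcal R(\mu)=Xw(\mu)/\sqrt D-y .
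$$

On the event above, every dual coordinate moves by $O(D^{-1/5})$. Hence $w_i(\mu)/w_i^0\to1$ uniformly in $i$ and $\mu$, and no sign changes.

The map $\mathcal R$ is the gradient of a function with Hessian $X\operatorname{diag}(a(w(\mu)))X^\top/(hD)$. With probability tending to one, this Hessian is at least $I/2$ on the unit ball. Taylor expansion gives

$$
\mathcal R(0)=(\mathsf A-I)e+X\varepsilon/\sqrt D,\qquad |\varepsilon_i|\le Ce^{C|\ell_i^0|}\xi_i^2 .
$$

Thus $|\mathcal R(0)|=o_P(1)$ by (14). Strong convexity yields a zero $\mu^*$ with $|\mu^*|\le4|\mathcal R(0)|$, and $w^\infty=w(\mu^*)$.

Set $c_i=s_ie^{-k\ell_i^0}$, and write $\odot$ for the entrywise product. By (14), the vector $\log|w(0)|-\ell^0-c\odot\xi$ has Euclidean norm $o_P(1)$. By the mean value theorem and (13),

$$
\big|\log|w(\mu^*)|-\log|w(0)|\big|^2\le\frac4{h^2}\,\big\|X\operatorname{diag}(c_i^2)X^\top/D\big\|\,|\mu^*|^2=o_P(1).
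$$

Writing $x^n$ for the rows of $X$, we obtain

$$
\log|w^\infty|-\ell^0=\sum_{n=1}^NV_n+o_P(1),\qquad V_n=\frac{e_n\,c\odot x^n}{h\sqrt D},
$$

with the error measured in Euclidean norm. After the independent noise $\tau Z$ is added, dropping this error costs $o(1)$ in total variation.

**Hiding the updates.** Put $u=w^*-w^0$. The quantities $|u|^2$, $\sum_ic_i^4$ and $|c\odot\Sigma u|^2$ have expectation $O(D)$. With probability at least $1-C/K$, all three are at most $KD$. Condition on such $(w^0,w^*)$.

The $V_n$ are then i.i.d., with $\mathbb EV_n=c\odot\Sigma u/(hD)$, so $|\mathbb EV_n|^2=O(1/D)$. Moreover, $e_n$ is uniformly sub-Gaussian and $|V_n|\le C|e_n|$. We may therefore replace $V_n$ by $V_n\mathbf 1\{|e_n|\le\log D\}$. This changes the sum with vanishing probability and preserves the bound on the mean.

For independent copies $V,V'$, put $\Theta=V^\top V'/\tau^2$. Gaussian integration gives

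$$
\chi^2\big(\mathrm{Law}(V+\tau Z)\,\|\,\mathrm{Law}(\tau Z)\big)=\mathbb E\exp(\Theta)-1\le\mathbb E\Theta+\big(\mathbb E\Theta^4\ \mathbb E\exp(2|\Theta|)\big)^{1/2}.
$$

Here $\mathbb E\Theta=|\mathbb EV|^2/\tau^2=O(1/D)$. Up to a constant, $\Theta$ is the product of two truncated residuals and $D^{-1}\sum_ic_i^2x_ix_i'$. Given $x'$, this last factor is sub-Gaussian with variance proxy $O(1/D)$.

Hölder's inequality gives $\mathbb E\Theta^4=O(D^{-2})$, and the truncation gives $\mathbb E\exp(2|\Theta|)\le2\exp(C\log^4D/D)$. The divergence is therefore $O(1/D)$, so

$$
\mathrm{TV}\big(\mathrm{Law}(V+\tau Z),\mathrm{Law}(\tau Z)\big)=O(D^{-1/2}).
$$

Adding an independent vector cannot increase total variation. Removing the $V_n$ one at a time thus costs $O(N/\sqrt D)=o(1)$ in total. Letting $K\to\infty$ finishes the proof. ∎
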